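# WORST-CASE MODERATE AND LARGE DEVIATIONS FOR STABLE AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the supremum, over the law of the white noise, of the deviation probabilities of the usual estimators of a stable autoregression. No moment is assumed. We obtain

1) in dimension one, an exact equivalent at every moderate deviations speed, in which a weak $\ell^2$ norm replaces the asymptotic variance;

2) for the Yule–Walker estimator, a large deviations principle of speed $\log n$ with an integer-valued rate, attained by Cauchy noise;

3) in any dimension, a bound of optimal order for the least squares estimator of the characteristic polynomial, valid for every exchangeable noise and every initial state.

**Keywords:** Large and Moderate Deviations, Autoregression, Distribution-Free Bounds, Random Permutations.

**AMS Subject Classification:** 60F10; 62M10; 60G09.

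## 1 Introduction

- Worms [Wor99, Theorem 4] proved a moderate deviations principle (MDP) for the least squares estimator (LSE) of a stable autoregression with generalized Gaussian noise. For a scalar model with white noise, his rate function does not depend on the law of the noise at all. This suggests a question which does not seem to have been considered: *what is the deviation probability if the supremum over the noise law is taken before the limit?*

- The first part of this work answers it for scalar models of any order (statements in Section **2**, proofs in Sections **4** and **5**). For $X_t=\theta X_{t-1}+\epsilon_t$ and $n^{-1/2}\ll x_n\ll1$, the answer is
$$\sup_\nu\ \mathbb P_\nu\big[\,|\hat\theta_n-\theta|>x_n\big]\ \sim\ \frac{(1-\theta^2)^2\,\max_{m\ge1}m\,\theta^{2(m-1)}}{n\,x_n^2}.$$
For deviations of fixed size, the Yule–Walker estimator exhibits a staircase of integer exponents. When $\theta=0$, the worst-case probability that it exceeds $y$ is of exact order $n^{-m}$ for $\cos\frac{\pi}{m+1}<y<\cos\frac{\pi}{m+2}$.

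- The second part concerns vector models (Sections **3** and **6**). No uniform bound is then possible for the matrix of coefficients. Its characteristic polynomial, however, is estimated at rate $n^{-1/2}$ whatever the noise.

**Notations:**

∗ The positive constants $K,c$, and those implied by $O(\cdot)$, depend only on the coefficients of the model. The constants $K',c'$ may also depend on fixed sets and auxiliary parameters. None depends on $n$ or on the noise law, and $o(\cdot)$ is uniform in this law. A *speed* is a positive sequence tending to infinity.

∗ Vectors of $\mathbb R^n$ are extended by zero to elements of $\ell^2(\mathbb Z)$. The Euclidean norm is $\|\cdot\|$ and $*$ is convolution. For $z\in\ell^2(\mathbb Z)$ we set
$$R_j(z)=\sum_t z_tz_{t+j},\qquad \gamma(z)=(R_0(z),\dots,R_p(z)).$$

∗ For $\gamma=(\gamma_0,\dots,\gamma_p)$, let $\Gamma(\gamma)=(\gamma_{|h-k|})_{1\le h,k\le p}$. When this matrix is invertible, let $Y(\gamma)=\Gamma(\gamma)^{-1}(\gamma_1,\dots,\gamma_p)^\top$.

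## 2 Statement of the results for scalar models

### 2.1 Introduction

**a) Earlier work**

For a fixed light-tailed noise, the deviations of autoregressive estimators have been much studied. See [BerGamRou97] for large deviations in the Gaussian case, [Wor99], [DjeGuiWu06] and [BitDjePro14] for MDPs, and [FanSha22] for Cramér-type estimates. For noises attracted to a stable law, consistency and limit laws are in [HanKan77] and [DavRes86]. The recent non-asymptotic bounds of [YanShi26] require a moment of order greater than two.

The closest result we know is due to Yohai and Maronna [YohMar77]: for a fixed symmetric noise with $\mathbb E\log^+|\epsilon|<\infty$, the scalar Yule–Walker estimator has error $O_{\mathbb P}(n^{-1/2})$. We shall dispense with both hypotheses and identify the worst tails.

Our starting point is to condition on the ordered sample. For serial correlations of independent data this goes back to Wald and Wolfowitz [WalWol43]. It gives distribution-free variance bounds [DufRoy85] and conditional exponential bounds [DufHal90]. General concentration inequalities for such permutation statistics are proved in [ZouXuDinHan26]; they do not identify exact constants or exponents. The idea of pricing a deviation by the least number of big jumps producing it is borrowed from the theory of heavy-tailed random walks, see [RheBlaZwa19]. Here an isolated jump costs nothing, and what is counted is coincidences between jumps.

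**b) The model and the estimators**

Let $(\epsilon_t)$ be i.i.d. with law $\nu$, and
$$X_t=\theta^\top\phi_{t-1}+\epsilon_t\quad(t\ge1),\qquad \phi_t=(X_t,\dots,X_{t-p+1})^\top,\qquad\phi_0=0.\tag{1}$$
We assume that $\theta\in\mathbb R^p$ is *stable*, meaning that $1-\sum_h\theta_hz^h$ has no zero with $|z|\le1$. Write its reciprocal as $\sum_j\psi_jz^j$, with $\psi_j=0$ for $j<0$, and fix $\rho\in(0,1)$ such that $|\psi_j|\le K\rho^j$. Set
$$C=\Gamma(\gamma(\psi)),\qquad b_j=C^{-1}(\psi_{j-1},\dots,\psi_{j-p})^\top\quad(j\ge1).$$
Then $\sum_jb_jb_j^\top=C^{-1}$ is the classical asymptotic covariance, and the rate in [Wor99] is $\frac12y^\top Cy$.

We treat two frameworks together.

*Case 1 (no intercept):* $\mathcal N$ is the set of atomless symmetric laws, and $\Pi$ is the identity of $\mathbb R^n$.

*Case 2 (fitted intercept):* $\mathcal N$ is the set of atomless laws with median $0$, and $\Pi$ subtracts from a vector of $\mathbb R^n$ the mean of its coordinates.

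Every atomless law has a translate in Case 2. The estimators are
$$\hat\theta_n^{LS}=\arg\min_y\big\|\Pi(X_t-y^\top\phi_{t-1})_{1\le t\le n}\big\|,\qquad \hat\theta_n^{YW}=Y(\hat\gamma_n),\quad\hat\gamma_n=\gamma\big(\Pi(X_t)_{1\le t\le n}\big).$$
They are a.s. well defined for $n>p$. We write
$$\overline{\mathbb P}[\,\cdot\,]=\sup_{\nu\in\mathcal N}\mathbb P_\nu[\,\cdot\,].$$

<u>Remark 1:</u> By truncation at fixed $n$, the supremum is unchanged if $\nu$ is required to have bounded support. In Case 1 it is therefore also the supremum over the generalized Gaussian laws of $\mathcal N$. We omit the identity matrix which [Wor99] adds to the Gram matrix, since it destroys scale invariance.

### 2.2 Statement of the results

#### 2.2.1 Moderate deviations

For a symmetric set $A=-A\subset\mathbb R^p$, define
$$\kappa(A)=\sup_{s>0}\ s^{-2}\,\#\{j\ge1:\ sb_j\in A\}.$$

**Theorem 1** *In either case, let $\tilde\theta_n=\hat\theta_n-\theta$ be the error of either estimator. Let $(a_n)$ be a speed with $a_n=o(n)$.*

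*a) For every closed symmetric $F$ with $0\notin F$, and every open symmetric $V$,*
$$\limsup_n\ a_n\overline{\mathbb P}\Big[\sqrt{\tfrac n{a_n}}\,\tilde\theta_n\in F\Big]\le\kappa(F),\qquad \liminf_n\ a_n\overline{\mathbb P}\Big[\sqrt{\tfrac n{a_n}}\,\tilde\theta_n\in V\Big]\ge\kappa(V).$$

*b) There is a single symmetric law $\nu^*\in\mathcal N$, depending only on the speed, such that for every open symmetric $V$,*
$$\limsup_n\ a_n\mathbb P_{\nu^*}\Big[\sqrt{\tfrac n{a_n}}\,\tilde\theta_n\in V\Big]\ge\kappa(V).$$

Taking $V=\{|v^\top y|>1\}$ and $F=\{|v^\top y|\ge1\}$ gives the following.

**Corollary 1** *Let $v\neq0$, and let $\beta_1\ge\beta_2\ge\dots$ be the decreasing rearrangement of $(|v^\top b_j|)_{j\ge1}$. If $x_n\to0$ and $\sqrt n\,x_n\to\infty$, then*
$$\overline{\mathbb P}\big[\,|v^\top\tilde\theta_n|>x_n\big]\ \sim\ \frac{\max_m m\beta_m^2}{n\,x_n^2}.$$

The numerator should be compared with the asymptotic variance $\sum_m\beta_m^2$. For $p=1$ we have $b_j=(1-\theta^2)\theta^{j-1}$, which yields the formula of Section **1**.

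#### 2.2.2 Large deviations

A *configuration* is a family $\mathbf u=(u_0;u_1,\dots,u_k)$, $k\ge0$, of finitely supported real sequences with $\sum_i\|u_i\|^2=1$. The sequence $u_0$ is supported in $\{t\le0\}$ and may vanish; the others are nonzero. They represent clusters of large noise values, $u_0$ being located at the end of the sample. Put
$$\operatorname{cost}(\mathbf u)=\#\operatorname{supp}u_0+\sum_{i\ge1}(\#\operatorname{supp}u_i-1),$$
$$\gamma(\mathbf u)=\gamma\big(\mathbb I_{\{t\le0\}}(\psi*u_0)\big)+\sum_{i\ge1}\gamma(\psi*u_i).$$
Let $G_m$ be the closure of $\{\gamma(\mathbf u):\operatorname{cost}(\mathbf u)\le m\}$. We shall see that $Y$ is defined on $G_m$. Set
$$I(y)=\inf\{m\ge0:\ y\in Y(G_m)\},\qquad I(A)=\inf_AI.$$

**Theorem 2** *The following holds in either case.*

*a) The function $I$ has compact level sets and vanishes only at $\theta$. It is finite exactly at the stable vectors.*

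*b) If $F$ is closed and $m\le I(F)$ is an integer, then $\overline{\mathbb P}[\hat\theta_n^{YW}\in F]\le K'n^{-m}$. If $V$ is open, $I(V)<\infty$ and $\nu$ is the standard Cauchy law, then $\mathbb P_\nu[\hat\theta_n^{YW}\in V]\ge c'n^{-I(V)}$ for large $n$.*

*c) If $V$ is a nonempty open set whose closure does not contain $\theta$, then $c'/n\le\overline{\mathbb P}[\hat\theta_n^{LS}\in V]\le K'/n$ for large $n$.*

The two estimators thus separate at this scale. For $p=1$ the rate is explicit in terms of the Chebyshev polynomials of the second kind $U_m$, with $U_{-1}=0$.

**Proposition 1** *If $p=1$, then $\{I\le m\}$ is the closed interval between the smallest and the largest zero of*
$$U_{m+1}-2\theta U_m+\theta^2U_{m-1}.$$

For instance $\{I\le1\}=[\frac{\theta-1}2,\frac{\theta+1}2]$. For $\theta=0$ the endpoints are $\pm\cos\frac\pi{m+2}$.

## 3 Statement of the result for vector models

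Consider in $\mathbb R^d$ the model
$$X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+\epsilon_t .$$
Its companion form in $\mathbb R^{dp}$ is $\phi_t=B\phi_{t-1}+\eta_t$, with $\eta_t=(\epsilon_t,0,\dots,0)$. We assume that $B$ has spectral radius less than one.

Let $C_n=\sum_{t=1}^n(\phi_{t-1}-\bar\phi)(\phi_{t-1}-\bar\phi)^\top$, where $\bar\phi$ is the mean of $\phi_0,\dots,\phi_{n-1}$. When $C_n$ is invertible, let $\hat B_n$ be the companion matrix of the LSE with intercept. Denote by $\chi$ and $\hat\chi_n$ the characteristic polynomials of $B$ and $\hat B_n$, viewed as vectors of coefficients.

**Theorem 3** *There is a constant $K$, depending only on $\chi$, with the following property. For every $n$, every exchangeable $(\epsilon_1,\dots,\epsilon_n)$, and every initial state, even one depending on the noise,*
$$\mathbb P\big[\,C_n\text{ is invertible and }\|\hat\chi_n-\chi\|>x\,\big]\le\frac K{nx^2}\qquad(0<x\le1).$$

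<u>Remark 2:</u> For $d=1$ we have $\|\hat\chi_n-\chi\|=\|\hat\theta_n^{LS}-\theta\|$, so the order is optimal by Corollary 1. For $d\ge2$ the statement fails for $\hat B_n$ itself. Indeed, take $p=1$, $B=0$, $X_0=0$ and a standard Gaussian noise. Multiplying the first coordinate of the noise by $\lambda$ multiplies $(\hat B_n)_{12}$ by $\lambda$.

## 4 Proof of theorem 1

### 4.1 Randomly permuted vectors

Let $\bar\epsilon$ be the mean of $\epsilon_1,\dots,\epsilon_n$, and
$$S=\sum_{t=1}^n(\epsilon_t-\bar\epsilon)^2,\qquad e_t=(\epsilon_t-\bar\epsilon)/\sqrt S.$$
Given the ordered sample, $e_t=\alpha_{\pi(t)}$, where $\pi$ is a uniform permutation and $\alpha$ is a fixed unit vector with zero sum. We call $t$ a *site* and $\pi(t)$ its *label*. Any bound that is uniform in $\alpha$ holds for all $\nu$.

**Lemma 1** *Let $\alpha,\alpha'\in\mathbb R^n$ be unit vectors with zero sum, and $e=\alpha\circ\pi$, $e'=\alpha'\circ\pi$. For $j\ge1$, $n^{-1/2}\le\tau\le1$ and even $q\ge2$,*
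$$\mathbb E\Big(\sum_te_te'_{t+j}\,\mathbb I_{\{|e_te'_{t+j}|\le\tau\}}\Big)^q\le K_q\frac{\tau^{q-2}}n,$$
*where $K_q$ depends only on $q$.*

For $e'=e$ we denote this truncated sum by $R_j^\tau(e)$. When $\tau=1$ there is no truncation.

*Proof:* Put $f(i,l)=\alpha_i\alpha'_l\mathbb I_{\{|\alpha_i\alpha'_l|\le\tau\}}$ for all $i,l$. Since $\alpha'$ has zero sum,
$$\Big|\sum_lf(i,l)\Big|\le\sum_l|\alpha_i\alpha'_l|\,\mathbb I_{\{|\alpha_i\alpha'_l|>\tau\}}\le\frac{\alpha_i^2}\tau,\tag{2}$$
and similarly for the sum over $i$.

Split the sum over $1\le t\le n-j$ according to the parity of $\lfloor t/j\rfloor$. It suffices to treat one class, in which the pairs $\{t,t+j\}$ are disjoint. The expansion of the $q$-th power has at most $K_qn^v$ terms involving exactly $v$ pairs. If the multiplicities are $m_1,\dots,m_v$, such a term has expectation
$$\frac{(n-2v)!}{n!}\sum_{i_1,l_1,\dots,i_v,l_v\text{ distinct}}\ \prod_{r=1}^vf(i_r,l_r)^{m_r}.$$
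The prefactor is at most $K_qn^{-2v}$. By inclusion–exclusion, the sum is a linear combination, with coefficients depending only on $v$, of sums in which some indices are identified and the resulting variables range freely.

In such a free sum, call a variable a *leaf* if it stands for a single index, belonging to a factor with $m_r=1$. Sum over the leaves first, and then take absolute values. Using (2), the $r$-th factor is bounded by

- $\tau^{m_r-2}\alpha_{i_r}^2\alpha_{l_r}'^2$ if $m_r\ge2$;
- $\tau^{-1}|\alpha_{i_r}\alpha'_{l_r}|$ if $m_r=1$ and it has no leaf;
- $\tau^{-1}\alpha_{i_r}^2$ or $\tau^{-1}\alpha_{l_r}'^2$ if it has one leaf;
- $\tau^{-1}$ if it has two leaves.

Each remaining variable $i$ now carries at least two factors of the form $|\alpha_i|$ or $|\alpha'_i|$. By the Cauchy–Schwarz inequality, summing over it gives at most $1$. Each free sum is thus bounded by $\tau^{q-2v}$. The moment is at most $K_q\tau^q\sum_{v=1}^q(n\tau^2)^{-v}$, and $n\tau^2\ge1$. $\square$

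### 4.2 Linearization of the estimators

- Let $u$ be finitely supported in $\{t\le n\}$, and let $\sigma(u)=((\psi*u)_n,\dots,(\psi*u)_{n-p+1})$. Then $\|\sigma(u)\|\le K\sum_t\rho^{n-t}|u_t|$, and
$$\gamma(\psi*u)=\|u\|^2\gamma(\psi)+\sum_{j\ge1}g_jR_j(u),\qquad \gamma\big(\mathbb I_{\{t\le n\}}(\psi*u)\big)=\gamma(\psi*u)-H(\sigma(u)).\tag{3}$$
Here $g_j=(R_{h-j}(\psi)+R_{h+j}(\psi))_{0\le h\le p}$, so $\|g_j\|\le K\rho^j$. The map $H$ is quadratic and does not depend on $n$. It exists because, after time $n$, the sequence $\psi*u$ follows the noiseless recursion started from $\sigma(u)$.

- Let $\Delta=\sqrt n|\bar\epsilon|/\sqrt S$ in Case 1 and $\Delta=n^{-1/2}+|\bar\epsilon|/\sqrt S$ in Case 2. Then
$$\overline{\mathbb P}[\Delta>y]\le Ke^{-cny^2}\qquad(0<y\le1).\tag{4}$$
In Case 1, $\Delta>y$ implies $|\sum\epsilon_t|>y(\frac n2\sum\epsilon_t^2)^{1/2}$, and Hoeffding's inequality applies given the moduli, as in [Efr69]. In Case 2, with probability at least $1-2e^{-n/8}$ each sign occurs at least $n/4$ times. Then $S\ge n\bar\epsilon^2/4$, so $\Delta\le3n^{-1/2}$.

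- Let $\zeta=\psi*e$. For $0\le h\le p$,
$$\big\|S^{-1/2}\Pi(X_{t-h})_{1\le t\le n}-(\zeta_{t-h})_{1\le t\le n}\big\|\le K\Delta,\qquad\|S^{-1/2}\Pi\epsilon-e\|\le\Delta.\tag{5}$$
Indeed $X_t=\sqrt S\,\zeta_t+\bar\epsilon\,\Psi_t$, where $\Psi_t=\sum_{j<t}\psi_j$ is bounded. This settles Case 1. In Case 2, $(\Psi_{t-h})_{1\le t\le n}$ is at bounded distance from a constant vector. Moreover $\sum_{t\in\mathbb Z}\zeta_t=0$ gives $\sum_{t=1}^n\zeta_{t-h}=O(1)$, so centering moves $(\zeta_{t-h})$ by $O(n^{-1/2})$.

**Proposition 2** *Let $T=\sum_{j\ge1}b_jR_j(e)$. Then $\mathbb E\|T\|^2\le K/n$, and for both estimators*
$$\overline{\mathbb P}\big[\|\tilde\theta_n-T\|>y\big]\le\frac K{ny}+Ke^{-cny^2}\qquad(0<y\le1).$$

*Proof:* Put
$$\Xi=\sum_{j\ge1}\rho^j|R_j(e)|+\sum_{t=1}^n\rho^{n-t}|e_t|.$$
We have $\Xi\le K$ and $\|T\|+\|\sigma(e)\|\le K\Xi$. Lemma 1, the identity $\mathbb Ee_t^2=1/n$ and Minkowski's inequality give $\mathbb E\,\Xi^2\le K/n$.

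By (3), $\Gamma(\gamma(\zeta))=C+O(\Xi)$. Since $\zeta_t-\sum_k\theta_k\zeta_{t-k}=e_t$, we also have for $1\le h\le p$
$$R_h(\zeta)-\sum_k\theta_kR_{|h-k|}(\zeta)=\sum_t\zeta_{t-h}e_t=\sum_{j\ge1}\psi_{j-h}R_j(e)=(CT)_h.$$
Stopping a sum $\sum_t\zeta_{t-h}\zeta_{t-k}$, with $0\le h,k\le p$, at $t=n$ changes it by $O(\|\sigma(e)\|^2)=O(\Xi^2)$. Hence, by (5), on $\{\Delta\le1\}$ both the normal equations and the Yule–Walker equations, divided by $S$, read
$$\big(C+O(\Xi+\Delta)\big)\tilde\theta_n=CT+O(\Xi^2+\Delta).$$
When $\Xi^2+\Delta$ is small enough, this gives $\|\tilde\theta_n-T\|\le K(\Xi^2+\Delta)$. The event under study is therefore contained in $\{\Xi^2+\Delta>cy\}$. Markov's inequality and (4) conclude. $\square$

### 4.3 Reduction to a single pair

Write $x=\sqrt{a_n/n}$. Fix $\eta,\delta>0$ and an integer $J$, and put $\tau=\delta x$. For large $n$ we have $n^{-1/2}\le\tau\le1$.

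Call a pair of sites $(t,t+j)$ *heavy* if $1\le j\le J$ and $|e_te_{t+j}|>\tau$. Let $W$ be the number of heavy pairs and $T^*$ the sum of $b_je_te_{t+j}$ over them. Then
$$\tilde\theta_n-T^*=(\tilde\theta_n-T)+\sum_{j>J}b_jR_j(e)+\sum_{j\le J}b_jR_j^\tau(e).$$
Apply Proposition 2 to the first term, noting that $1/(nx)=o(1/a_n)$. Apply Minkowski's inequality and Lemma 1 to the other two, with $q=2$ and $q=4$ respectively. We obtain
$$\limsup_n a_n\overline{\mathbb P}\big[\|\tilde\theta_n-T^*\|>\eta x\big]\le\omega:=K\big(\rho^{2J}\eta^{-2}+\delta^2\eta^{-4}\big).\tag{6}$$

Next let $d_i=\#\{l\ne i:|\alpha_i\alpha_l|>\tau\}$. As $d_i\le\alpha_i^2/\tau^2$, we have $\sum d_i\le\tau^{-2}$ and $\sum d_i^2\le\tau^{-4}$. Two given disjoint pairs are thus both heavy with probability at most $K\tau^{-4}n^{-4}$. For two pairs sharing one site the bound is $K\tau^{-4}n^{-3}$. There are at most $J^2n^2$ choices of the first kind and $4J^2n$ of the second, so
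$$\mathbb E[W(W-1)]\le KJ^2(n\tau^2)^{-2}=o(1/a_n).\tag{7}$$

### 4.4 Proof of the upper bound

Let $F^\eta$ be the closed $\eta$-neighbourhood of $F$, with $2\eta<\operatorname{dist}(0,F)$. Suppose that $\tilde\theta_n\in xF$, $\|\tilde\theta_n-T^*\|\le\eta x$ and $W\le1$. Then $T^*\ne0$, so $W=1$, and some pair satisfies $b_je_te_{t+j}\in xF^\eta$. Since $F^\eta$ is symmetric, the expected number of such pairs, given $\alpha$, is at most
$$\frac1n\sum_{i\ne l}\#\Big\{j:\ \frac{|\alpha_i\alpha_l|}x\,b_j\in F^\eta\Big\}\le\frac{\kappa(F^\eta)}{nx^2}\sum_{i,l}\alpha_i^2\alpha_l^2=\frac{\kappa(F^\eta)}{a_n}.$$
By (6) and (7), letting $J\to\infty$ and $\delta\to0$, the upper limit in a) is at most $\kappa(F^\eta)$.

It remains to check that $\lim_{\eta\to0}\kappa(F^\eta)\le\kappa(F)$. The relation $sb_j\in F^\eta$ forces $s\rho^j\ge c'$, uniformly in $\eta$. The number of such $j$ is therefore zero for small $s$, and at most $K'(1+\log^+s)$ in general. If the limit is positive, near-maximizers $s_\eta$ consequently stay in a compact subset of $(0,\infty)$. Along a subsequence, $s_\eta\to s$ and the set $\{j:s_\eta b_j\in F^\eta\}$ is constant. For $j$ in this set, $sb_j\in F$ because $F$ is closed. This proves the claim.

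### 4.5 Proof of the lower bounds

Fix a rational $s>0$ and a finite set $\mathcal J$ such that $sb_j\in V$ for $j\in\mathcal J$. As $V$ is open, it suffices to obtain the lower bound $\#\mathcal J/s^2$. Choose $\eta$ so that $V$ contains the balls of radius $2\eta$ around these points. Take $J\ge\max\mathcal J$ and $\delta<s/2$.

- Let $L=1/(sx)$, so that $L\to\infty$ and $L=o(\sqrt n)$. Let $\nu_n$ be the symmetric law under which $|\epsilon|$ is uniform on $[1,1+1/n]$ with probability $L/n$ (a *spike*), and uniform on $[0,1/n]$ otherwise.

  Let $\mathcal E$ be the event that the number $L'$ of spikes satisfies $|L'-L|\le L^{2/3}$ and all other values have modulus at most $1/n$. It depends only on the ordered sample, and its probability tends to one. On $\mathcal E$ we have $n\bar\epsilon^2\to0$ and $S\sim L$. Hence any two spikes satisfy $|\alpha_i\alpha_l|=(1+o(1))sx$.

  Let $W'$ count the pairs $(t,t+j)$, $j\in\mathcal J$, made of two spikes. On $\mathcal E$, for large $n$, we have $W'\le W$, and the conditional mean of $W'$ is
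$$\sum_{j\in\mathcal J}(n-j)\frac{L'(L'-1)}{n(n-1)}\sim\frac{\#\mathcal J}{s^2a_n}.$$
  If moreover $W=W'=1$, then $T^*/x=\pm(1+o(1))sb_j$ for some $j\in\mathcal J$. Since $\mathbb I_{\{W=W'=1\}}\ge W'-W(W-1)$ on $\mathcal E$, relations (6) and (7) give
$$\liminf_n a_n\mathbb P_{\nu_n}[\tilde\theta_n\in xV]\ge\#\mathcal J/s^2-\omega.$$
  Letting $J\to\infty$ and $\delta\to0$ completes the proof of a).

- For b), let $(s_k)$ list every positive rational infinitely often. Put $\mu_k=1/(s_k\sqrt{n_ka_{n_k}})$, where $(n_k)$ increases so fast that $\mu_1\le1/4$ and $n_k\mu_{k+1}\le\mu_k/2$. Let $M_0=1$ and $M_k=2n_kM_{k-1}$.

  Under the symmetric law $\nu^*$, let $|\epsilon|$ be uniform on $[M_k,M_k(1+1/n_k)]$ with probability $\mu_k$ for each $k\ge1$, and uniform on $[0,1]$ otherwise. In a sample of size $n_k$, a level higher than $k$ occurs with probability at most $\mu_k\to0$. Values from lower levels have modulus at most $M_k/n_k$. Along the indices with $s_k=s$, the sample divided by $M_k$ therefore satisfies $\mathcal E$ with probability tending to one. The estimators are scale invariant, so the preceding argument applies. $\square$

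## 5 Proof of theorem 2 and proposition 1

### 5.1 Proof of a)

Let $\operatorname{cost}(\mathbf u)\le m$. Set $z_0=\mathbb I_{\{t\le0\}}(\psi*u_0)$ and $z_i=\psi*u_i$ for $i\ge1$. The entries of $\gamma(\mathbf u)$ are Fourier coefficients of $f=\sum_i|\hat z_i|^2$. Each $u_i$ has at most $m+1$ nonzero entries, so
$$0\le f\le(m+1)\Big(\sum_j|\psi_j|\Big)^2.$$
The autoregressive filter recovers $u_i$ from $z_i$ (on $\{t\le0\}$ when $i=0$). Hence the mean of $f$ is at least $(1+\sum_h|\theta_h|)^{-2}$.

Both bounds pass to weak* limits in $L^\infty$. Thus $G_m$ is a compact subset of the open set $\mathcal O$ of those $\gamma$ whose Toeplitz matrix of order $p+1$ is positive definite. It is classical that $Y$ maps $\mathcal O$ continuously onto the stable vectors, and that each $\gamma\in\mathcal O$ consists of the first covariances of a stable autoregression of order $p$ (see [BroDav], Section 8.1). The level sets $Y(G_m)$ are therefore compact sets of stable vectors. Also $G_0=\{\gamma(\psi)\}$ and $Y(\gamma(\psi))=\theta$.

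The positive multiples of the $\gamma(\mathbf u)$ with $u_0=0$ form a convex cone. Convolution by $\psi$ is an isomorphism of $\ell^2(\mathbb Z)$, so the closure of this cone contains every $\gamma(z)$, and in particular $\mathcal O$. A convex subset of $\mathbb R^{p+1}$ contains the interior of its closure, so the cone contains $\mathcal O$. Since $Y$ is scale invariant, $I$ is finite at every stable vector.

### 5.2 Proof of the upper bound in b)

Fix $m\ge0$, $\delta\in(0,1)$, and $J$ with $\rho^J\le\delta$. Call a site *$\lambda$-large* if $|e_t|>\lambda$. Its *successor* is the next $\lambda$-large site, or $n+1$ if there is none. Let $N(\lambda)$ be the number of $\lambda$-large sites at distance at most $J$ from their successor.

**Lemma 2** *For $n\ge4k$, we have $\overline{\mathbb P}[N(\lambda)\ge k]\le\big(2J/(n\lambda^4)\big)^k$.*

*Proof:* At most $\lambda^{-2}$ labels satisfy $|\alpha_i|>\lambda$. Choose $k$ of them. For each, prescribe its successor (another such label, or the endpoint $n+1$) and the distance to it. There are at most $(J\lambda^{-4})^k$ prescriptions, and only those without cycles can occur. Under such a prescription, the sites of the $k$ chosen labels are determined by those of at most $k$ other labels. Conditioning on the latter shows that its probability is at most $(n-2k)^{-k}$. $\square$

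Take $\tau=n^{-1/8}$ and $\lambda=\delta/(2m+1)$, with $n$ so large that $\tau<\lambda^2$. Use (4), Lemma 2, and Lemma 1 with $q=8m+2$. Outside an event of probability at most $K'n^{-m-1}$,
$$\Delta\le\delta,\qquad N(\lambda)\le m,\qquad N(\tau)\le2m+1,\qquad\max_{j\le J}|R_j^\tau(e)|\le\delta.\tag{8}$$

Assume (8). Link each $\lambda$-large site to its successor when their distance is at most $J$. Let $u_0$ be the restriction of $e$ to the chain ending at $n+1$, and let $u_1,u_2,\dots$ be its restrictions to the other chains. If necessary, add one cluster with a single entry so that $\sum\|u_i\|^2=1$. Up to translating $u_0$ by $-n$, this is a configuration $\mathbf u$ of cost $N(\lambda)\le m$.

For $1\le j\le J$, the sum $\sum_iR_j(u_i)$ collects exactly the products $e_te_{t+j}$ with both sites $\lambda$-large. These all exceed $\tau$ in modulus. Any other product exceeding $\tau$ has modulus at most $\lambda$. Its two sites are $\tau$-large, so there are at most $N(\tau)$ such products. Hence
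$$\Big|R_j(e)-\sum_iR_j(u_i)\Big|\le\delta+(2m+1)\lambda=2\delta\qquad(1\le j\le J).$$
For $j>J$ this difference is at most $2$. On the last $J$ sites, $e$ and $u_0$ differ by at most $\lambda$, so $\|\sigma(e)-\sigma(u_0)\|\le K\delta$. Relations (3) and (5) now give
$$\|\hat\gamma_n/S-\gamma(\mathbf u)\|\le K\delta.$$

If $I(F)\ge m+1$, then $Y(G_m)\cap F=\emptyset$. By compactness, for small $\delta$ the map $Y$ sends the $K\delta$-neighbourhood of $G_m$ into the complement of $F$. Thus $\overline{\mathbb P}[\hat\theta_n^{YW}\in F]\le K'n^{-m-1}$. This is the upper bound for every positive exponent, and the other exponents are trivial.

### 5.3 Proof of the lower bound in b)

Choose $\mathbf u=(u_0;u_1,\dots,u_k)$ with $Y(\gamma(\mathbf u))\in V$ and cost at most $I(V)$. If $r$ is its total number of nonzero entries, its cost is $r-k$.

Translate $u_0$ by $n$, and each $u_i$, $i\ge1$, by an integer in $[\frac{(2i-1)n}{2k+1},\frac{2in}{2k+1}]$. Let $w\in\mathbb R^n$ be the sum of the translates. For large $n$ we obtain at least $c'n^k$ vectors $w$, with distinct supports. The clusters are at mutual distances of order $n$, so $\gamma(\mathbb I_{\{t\le n\}}(\psi*w))\to\gamma(\mathbf u)$ uniformly in $w$.

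Let $\delta>0$ be small and $M=6/\delta$. The events
$$A_w=\{\|\epsilon/(Mn)-w\|\le\delta\}$$
are disjoint once $2\delta$ is less than the modulus of every nonzero entry of $\mathbf u$. Since $\psi*w$ is bounded in $\ell^1$, on $A_w$ we have
$$\big\|\Pi X/(Mn)-\mathbb I_{\{t\le n\}}(\psi*w)\big\|\le K\delta+o(1).$$
For small $\delta$ and large $n$, the event $A_w$ therefore implies $\hat\theta_n^{YW}\in V$.

For Cauchy noise and $t\in\operatorname{supp}w$, the event $|\epsilon_t/(Mn)-w_t|\le\delta/(2r)$ has probability at least $c'/n$. Also $\mathbb E\min(\epsilon_1^2/a^2,1)\le4/(\pi a)$ for $a>0$. Taking $a=3n$ gives
$$\mathbb P\Big[\sum_{t\notin\operatorname{supp}w}\epsilon_t^2>9n^2\Big]\le\frac4{3\pi}<\frac12.$$
By independence, $\mathbb P[A_w]\ge c'n^{-r}$. Summing over $w$ gives the lower bound $c'n^{k-r}\ge c'n^{-I(V)}$.

### 5.4 Proof of c)

The upper bound follows from Proposition 2 and Chebyshev's inequality.

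For the lower bound, let $\nu$ be the mixture of the centered Gaussian laws of variances $1$ and $n^2$, with weights $1-1/n$ and $1/n$. With probability at least $1/(3n)$, the last observation is the only one drawn from the second component. Conditionally on this event, $\epsilon_n=nZ$, with $Z$ standard Gaussian and independent of the past.

Divided by $n$, the normal equations then have matrix $C+o_{\mathbb P}(1)$ and right-hand side $Z\phi_{n-1}+o_{\mathbb P}(1)$. So $\tilde\theta_n$ converges in conditional law to $ZC^{-1/2}Z'$, where $Z'$ is an independent standard Gaussian vector. This limit charges every nonempty open set. $\square$

### 5.5 Proof of proposition 1

Put $k=m+1$ and $r(u)=R_1(\psi*u)/R_0(\psi*u)$. When $p=1$, the sequence $\mathbb I_{\{t\le0\}}(\psi*u_0)$ equals $\psi*u_0'$, where $u_0'$ is $u_0$ with one more entry at time $1$. For a configuration of cost at most $m$, the number $Y(\gamma(\mathbf u))$ is thus a convex combination of values $r(u)$ with $\#\operatorname{supp}u\le k$. Conversely, each such value comes from a configuration of cost at most $m$.

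- *Consecutive sites give the widest range.* Let $u$ be supported in $\{t_1<\dots<t_k\}$. If $\theta=0$, then $2r(u)$ is a Rayleigh quotient of the adjacency matrix of a subgraph of the path on $k$ vertices, and the claim is clear. Otherwise we may assume $\theta>0$, since $(\theta,u_t)\mapsto(-\theta,(-1)^tu_t)$ changes the sign of $r$.

  Let $Q=(\theta^{|t_i-t_l|})_{i,l}$ and $z=\psi*u$. The identities
$$\|u\|^2=(1+\theta^2)R_0(z)-2\theta R_1(z),\qquad(1-\theta^2)R_0(z)=u^\top Qu$$
  show that $r(u)$ is an increasing function of $u^\top Qu/\|u\|^2$. Put $q_i=\theta^{t_{i+1}-t_i}\le\theta$. The largest eigenvalue of the positive matrix $Q$ increases with the $q_i$. So does that of $Q^{-1}$, because
$$v^\top Q^{-1}v=v_1^2+\sum_{i<k}\frac{(v_{i+1}-q_iv_i)^2}{1-q_i^2}$$
  is maximized on the unit sphere at a vector of alternating signs. The range is therefore widest when all $q_i=\theta$.

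- *Computation of the range.* For the support $\{1,\dots,k\}$ we meet the eigenvalue problem of [KacMurSze53]. The values $z_1,\dots,z_k$ are free, and $z$ is geometric afterwards. With $v=(z_1,\dots,z_{k-1},z_k/\sqrt{1-\theta^2})$ and $v_0=0$, we get $R_0(z)=\|v\|^2$ and
$$R_1(z)=\sum_{i=1}^{k-2}v_iv_{i+1}+\sqrt{1-\theta^2}\,v_{k-1}v_k+\theta v_k^2.$$
  The range of $r$ is the interval between the extreme eigenvalues of this form. Expanding along the last row, its characteristic polynomial is $2^{-k}$ times
$$(2y-2\theta)U_{k-1}(y)-(1-\theta^2)U_{k-2}(y)=U_k(y)-2\theta U_{k-1}(y)+\theta^2U_{k-2}(y).\qquad\square$$

## 6 Proof of theorem 3

In this section $\Pi$ is the centering projection, and constants depend only on $\chi$. Note that $d\le\deg\chi$.

### 6.1 Preliminaries

- Order the sample lexicographically, breaking ties at random. By exchangeability, the ranks form a uniform permutation $\pi$, independent of the ordered sample. Apply the Gram–Schmidt procedure to the $d$ centered coordinate vectors of the ordered sample. This gives orthonormal vectors $\alpha^1,\dots,\alpha^r\in\mathbb R^n$ with zero sum, where $0\le r\le d$. With $e^i=\alpha^i\circ\pi$,
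$$\eta_t-\bar\eta=\sum_{i=1}^rw_i\,e_t^i$$
for some $w_i\in\mathbb R^{dp}$. No bound on the $w_i$ will be needed. Put $\phi^*=(\mathrm{Id}-B)^{-1}\bar\eta$ and $w_0=\phi_0-\phi^*$.

- Let $\mathcal H$ be the finite-dimensional space of real sequences $(h_j)_{j\ge0}$ satisfying the linear recurrence with characteristic polynomial $\chi$. For some $\rho\in(0,1)$ we have $|h_j|\le K\rho^j\|h\|$ on $\mathcal H$. For $\mathbf h=(h^0,\dots,h^r)\in\mathcal H^{r+1}$, set $\|\mathbf h\|^2=\sum_i\|h^i\|^2$ and
$$z=h^0+\sum_{i\ge1}h^i*e^i,\qquad\Lambda\mathbf h=\Pi(z_{t-1})_{1\le t\le n}.$$

- Define
$$\Xi=n^{-1/2}+\sum_{i,l}\sum_{j\ge1}\rho^j\Big|\sum_te^i_te^l_{t+j}\Big|+\sum_i\sum_{t=1}^n(\rho^t+\rho^{n-t})|e^i_t|.$$
Then $\Xi\le K$, and $\mathbb E\,\Xi^2\le K/n$ by Lemma 1 and Minkowski's inequality.

**Lemma 3** *For all $\mathbf h\in\mathcal H^{r+1}$ and $1\le l\le r$,*
$$\big|\,\|\Lambda\mathbf h\|^2-\|\mathbf h\|^2\big|\le K\Xi\|\mathbf h\|^2,\qquad|\langle\Lambda\mathbf h,e^l\rangle|\le K\Xi\|\mathbf h\|.$$

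*Proof:* Let $\|\mathbf h\|=1$. For $i,l\ge1$,
$$\langle h^i*e^i,h^l*e^l\rangle=\sum_{j\in\mathbb Z}\Big(\sum_kh^i_{k+j}h^l_k\Big)\sum_te^i_te^l_{t+j}.$$
The inner coefficient is $O(\rho^{|j|})$. By orthonormality, the terms with $j=0$ add up, over $i$ and $l$, to $\sum_{i\ge1}\|h^i\|^2$. Also $|\langle h^0,h^i*e^i\rangle|\le K\sum_t\rho^t|e^i_t|$. Therefore $\|z\|^2=1+O(\Xi)$.

For $t\ge n$ we have $|z_t|\le K\rho^{t-n}\Xi$, so discarding these times changes $\|z\|^2$ by $O(\Xi)$. Since $\sum_tz_t=\sum_th^0_t=O(1)$, centering then changes the squared norm by $O(1/n)$. This proves the first bound. The second follows from
$$\langle\Lambda\mathbf h,e^l\rangle=\sum_th^0_{t-1}e^l_t+\sum_{i\ge1}\sum_{j\ge1}h^i_{j-1}\sum_te^i_te^l_{t+j}.\qquad\square$$

### 6.2 End of the proof

For $v\in\mathbb R^{dp}$, define $\mathbf h(v)$ by $h^i_j=v^\top B^jw_i$. It belongs to $\mathcal H^{r+1}$ by the Cayley–Hamilton theorem. Solving the recursion gives $v^\top(\phi_t-\phi^*)=z_t$ for $0\le t\le n$. Hence
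$$|v|_n^2:=v^\top C_nv=\|\Lambda\mathbf h(v)\|^2.$$

Suppose that $C_n$ is invertible and that $K\Xi\le1/2$, with $K$ as in Lemma 3. Then
$$\tfrac12\|\mathbf h(v)\|^2\le|v|_n^2\le\tfrac32\|\mathbf h(v)\|^2.$$
As $\mathbf h(B^\top v)$ is the left shift of $\mathbf h(v)$, it follows that
$$|B^\top v|_n\le\sqrt3\,|v|_n.\tag{9}$$

The matrix $\hat B_n$ is also the least squares matrix, with intercept, of $\phi_t$ on $\phi_{t-1}$, because the lower blocks are fitted exactly. Its normal equations give, for all $v,v'$,
$$v'^\top C_n(\hat B_n-B)^\top v=\sum_{l=1}^r(v^\top w_l)\,\langle\Lambda\mathbf h(v'),e^l\rangle.$$
Since $|v^\top w_l|\le\|\mathbf h(v)\|$, Lemma 3 bounds the right-hand side by $K\Xi\,|v|_n|v'|_n$. Thus
$$|(\hat B_n-B)^\top v|_n\le K\Xi\,|v|_n.\tag{10}$$

Choose a basis that is orthonormal for $|\cdot|_n$. By (9) and (10), the matrices of $B^\top$ and $\hat B_n^\top$ in this basis have norm at most $K$ and differ by at most $K\Xi$. The characteristic polynomial does not depend on the basis and is Lipschitz on bounded sets of matrices, so $\|\hat\chi_n-\chi\|\le K\Xi$.

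For $x\le1$, the event in Theorem 3 is therefore contained in $\{\Xi>cx\}$, whose probability is at most $K/(nx^2)$. $\square$
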